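# The Worst-Case Tree Size of Enhanced SDR based Branch-and-Bound for Complex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the iteration bound of the ECSDR-BB algorithm of Lu, Liu, and Zhou can be improved. This algorithm solves quadratic programs in $n$ complex variables to accuracy $\epsilon$ by means of an enhanced semidefinite relaxation (SDR), and its bound is of order $\epsilon^{-n}$ in general. We first give an instance, solvable by a single branching, on which the algorithm needs order $\epsilon^{-(n-1)}$ iterations. We then show that, for normalized instances with interval constraints, $n\ge3$, and $\epsilon\le n$, the best possible branching with this relaxation has worst-case tree size $(\Theta(n/\epsilon))^{n/2}$. An explicit algorithm attains this size. Finally, for each fixed $n\geq5$, we construct unit-modulus instances of rank three that need $\Omega(\epsilon^{-(n/4-1)})$ nodes under every branching rule, even with cuts and branching on phase differences. They yield equally hard instances of radar code design and virtual beamforming. The coefficient $1/4$ is sharp for bounded rank: every fixed unit-modulus instance of rank $m$ with argument intervals has a tree of size $O(\epsilon^{-(n/4+m)})$.

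## I. Introduction

This paper concerns global algorithms for the problem

$$
\begin{aligned}
\min_{\mathbf x\in\mathbb C^n}\quad & F(\mathbf x):=\tfrac12\mathbf x^\dagger\mathbf Q\mathbf x+\mathrm{Re}(\mathbf c^\dagger\mathbf x)\\
\text{s.t.}\quad & x_i\in\mathcal S_i:=\{re^{\mathsf i\theta}\mid r\in\mathcal B_i,\ \theta\in\mathcal A_i\},\quad i=1,\dots,n,
\end{aligned}\tag{CQP}
$$

where

- $\mathbf Q$ is Hermitian and $\mathbf c\in\mathbb C^n$;
- $\mathcal B_i=[\ell_i,u_i]\subset[0,\infty)$; and
- $\mathcal A_i$ is a finite set or a closed interval of length at most $2\pi$.

Special cases include MIMO detection, unimodular radar code design [2], and virtual beamforming design [3].

Extending the unit-modulus method of [4], Lu, Liu, and Zhou [1] derived an enhanced relaxation (ECSDR) in polar coordinates and built the branch-and-bound algorithm ECSDR-BB on it. Their Theorem 3 bounds the number of iterations by the size $K$ of a uniform polar grid with mesh of order $\sqrt\epsilon$. For a fixed instance in which $p$ of the $2n$ sets $\mathcal A_i,\mathcal B_i$ are intervals of positive length,

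$$K=\Theta(\epsilon^{-p/2}).\tag{1}$$

The exponent is thus $n$ in general and $n/2$ for unit-modulus problems with argument intervals.

Relaxations that also constrain the products $x_i\bar x_j$ were developed by Chen, Atamtürk, and Oren [5] and by Xu, Lu, Deng, and Liu [6]. Lower bounds for integer branch-and-bound go back to Jeroslow [7]. For continuous problems, the closest work is on the cluster problem [8], [9], which estimates node counts from the size of the near-optimal set and the convergence order of the relaxation. We use the same kind of volume comparison, but an SDR can be exact on large cells, so its convergence order alone gives no lower bound. We know of no earlier lower bound in terms of $\epsilon$ for (ECSDR), and of no improvement of the exponent $n$.

Our contributions are as follows.

- *The Original Rule Attains Its Bound.* On an instance that two leaves suffice to solve, ECSDR-BB needs $\Omega(\epsilon^{-(n-1)})$ iterations, matching (1) (Theorem 1).
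- *The Optimal Worst-Case Tree Size.* Call an instance *normalized* if $u_i\le1$ for all $i$, $\|\mathbf Q\|\le1$, and $\|\mathbf c\|\le\sqrt n$. For normalized instances with argument intervals and $\epsilon\le n$, a graded algorithm needs at most $(Cn/\epsilon)^{n/2}$ iterations, where $C$ is an absolute constant. For $n\ge3$, no branching rule based on (ECSDR) guarantees fewer than $(n/(16\epsilon))^{n/2}$ (Theorems 2 and 3).
- *The Exponent $n/4$ for Unit-Modulus Problems.* For instances with argument intervals and rank at most $m$, where $m\ge3$ and $n\geq5$, the worst-case exponent of the smallest tree lies between $n/4-1$ and $n/4+m$ (Theorems 4 and 5). The lower bound also covers the relaxations of [5], [6].

Throughout, $\mathsf i$ is the imaginary unit, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the all-one vector, and $\nu^*$ is the optimal value of (CQP).

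## II. The Enhanced SDR and Its Branch-and-Bound Trees

In this section, we recall the relaxation and the algorithm of [1] and define the quantity that we bound.

### A. The Enhanced SDR

A *node* $\mathcal D$ replaces $\mathcal A_i,\mathcal B_i$ by closed subintervals $\mathcal A_i',\mathcal B_i'$ (by a subset, if $\mathcal A_i$ is finite). Its $i$-th *cell* is $\mathcal C_i=\{re^{\mathsf i\theta}\mid r\in\mathcal B_i',\theta\in\mathcal A_i'\}$. Its bound $L(\mathcal D)$ is the optimal value of

$$
\begin{aligned}
\min_{\mathbf x,\mathbf X,\mathbf r}\quad&\tfrac12\mathrm{Tr}(\mathbf Q\mathbf X)+\mathrm{Re}(\mathbf c^\dagger\mathbf x)\\
\text{s.t.}\quad&(x_i,r_i)\in\mathrm{conv}\{(re^{\mathsf i\theta},r)\mid r\ge0,\ \theta\in\mathcal A_i'\}\quad\forall i,\\
&(X_{ii},r_i)\in\mathrm{conv}\{(r^2,r)\mid r\in\mathcal B_i'\}\quad\forall i,\\
&\boldsymbol\Sigma:=\mathbf X-\mathbf x\mathbf x^\dagger\succeq\mathbf 0.
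\end{aligned}\tag{ECSDR}
$$

The objective equals $F(\mathbf x)+\frac12\mathrm{Tr}(\mathbf Q\boldsymbol\Sigma)$. The constraints have a probabilistic description.

**Proposition 1.** *A pair $(\mathbf x,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succeq\mathbf 0$ is feasible for some $\mathbf r$ if and only if, for each $i$, some random variable $Z_i\in\mathcal C_i$ has mean $x_i$ and variance $\Sigma_{ii}$.*

*Proof.* Given $Z_i$, take $r_i=\mathbb E|Z_i|$. Conversely, the constraints give random variables $\varrho\in\mathcal B_i'$ and $\vartheta\in\mathcal A_i'$ with $(X_{ii},r_i)=(\mathbb E\varrho^2,\mathbb E\varrho)$ and $x_i=r_i\mathbb Ee^{\mathsf i\vartheta}$. Take them independent and put $Z_i=\varrho e^{\mathsf i\vartheta}$. ∎

### B. Branch-and-Bound Trees

An *$\epsilon$-tree* is obtained from the root by repeatedly splitting one of the $2n$ sets of a leaf in two, until every leaf satisfies $L(\mathcal D)\ge\nu^*-\epsilon$. The sets and the splitting points are arbitrary. Let $N(\epsilon)$ be the least number of leaves of an $\epsilon$-tree.

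ECSDR-BB rounds each relaxed solution to $\hat x_i=r_ie^{\mathsf i\hat\theta_i}$, where $\hat\theta_i$ is a feasible angle nearest to $\arg x_i$. It records the best value $U$ found and discards new nodes whose bound is at least $U$. Each iteration selects a remaining leaf of smallest bound $L$. The algorithm stops if $U-L\le\epsilon$ or no leaf remains. Otherwise it bisects a set of largest score, where the scores of $\mathcal A_i'$ and $\mathcal B_i'$ are

$$|\hat x_i-x_i|\qquad\text{and}\qquad X_{ii}-r_i^2.\tag{2}$$

Since $U\ge\nu^*$, this stopping test produces an $\epsilon$-tree under any branching rule. The number of iterations equals the number of leaves, so it is at least $N(\epsilon)$.

## III. Lower Bounds for Problem (CQP)

In this section, we first treat the rule (2) and then arbitrary rules.

### A. The Original Branching Rule

Let $k=n-1\ge1$. Let $x_1,\dots,x_k$ range over the unit disc, let $x_n\in\{1,-1\}$, and put

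$$F(\mathbf x)=\mathrm{Re}\Big[(1-\bar x_n)\Big(4k+\sum_{i=1}^kx_i\Big)\Big].\tag{3}$$

Up to an additive constant this is an instance of (CQP). It has $\nu^*=0$, and (1) reads $K=\Theta(\epsilon^{-k})$.

**Theorem 1.** *Instance (3) has $N(\epsilon)\le2$ for every $\epsilon>0$. ECSDR-BB needs at least $(80k\epsilon)^{-k}$ iterations on it, regardless of tie-breaking and of which optimal relaxed solutions it uses.*

*Proof.* Splitting $\mathcal A_n=\{0,\pi\}$ fixes $x_n$ and makes the last column of $\boldsymbol\Sigma$ vanish. Both children then have nonnegative bounds, so $N(\epsilon)\le 2$.

Consider a node at which $\mathcal A_n$ has not been split. Its bound is at most $0$. Put $\eta=1-x_n\in[0,2]$, so that $\Sigma_{nn}=\eta(2-\eta)$. The relaxed objective is

$$\eta\Big(4k+\mathrm{Re}\sum_{i\le k}x_i\Big)-\mathrm{Re}\sum_{i\le k}\Sigma_{in}.\tag{4}$$

At an optimal solution, let $\sigma^2=\max_{i\le k}\Sigma_{ii}$ and let $s$ be the largest score. From (4) we get $0\ge3k\eta-k\sigma\sqrt{2\eta}$, and hence $\eta\le2\sigma^2/9$. Moreover,

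$$\Sigma_{ii}=(X_{ii}-r_i^2)+(r_i+|x_i|)(r_i-|x_i|)\le3s.$$

Both scores of index $n$ are therefore at most $\eta\le2s/3$. If $s>0$, this index is not selected. If $s=0$, then $\boldsymbol\Sigma=\mathbf 0$ and $\hat{\mathbf x}=\mathbf x$, so the algorithm stops when it selects the node. Thus $\mathcal A_n$ is never split.

Suppose that a cell $\mathcal C_i$, $i\le k$, of a final leaf has diameter $\Delta$. Let $Z_i$ be uniform on two points at distance $\Delta$, and let the other $Z_j$, $j\le k$, be constant. Take $\eta=(\Delta/(20k))^2$ and $\Sigma_{in}=\sqrt{\Sigma_{ii}\Sigma_{nn}}$. Proposition 1 and (4) give

$$-\epsilon\le5k\eta-\tfrac12\Delta\sqrt\eta=-\Delta^2/(80k).$$

Each such cell therefore has area at most $80\pi k\epsilon$. The products of these cells cover a polydisc of volume $\pi^k$, and the result follows. ∎

### B. Arbitrary Branching Rules

Let $n\ge3$, $\mathcal B_i=[0,1]$, and $\mathcal A_i=[0,\pi/2]$. With indices taken modulo $n$, put

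$$F(\mathbf x)=\frac12\sum_{i=1}^n\mathrm{Im}(\bar x_ix_{i+1})+\sum_{i=1}^n\mathrm{Im}\,x_i.\tag{5}$$

Here $\mathbf c=\mathsf i\mathbf 1$ and $\mathbf Q=(\mathbf P-\mathbf P^{\mathsf T})/(2\mathsf i)$, where $\mathbf P$ is the cyclic shift. The instance is normalized.

**Theorem 2.** *Instance (5) satisfies $N(\epsilon)\ge(n/(16\epsilon))^{n/2}$ for every $\epsilon>0$.*

*Proof.* Feasible points satisfy $\mathrm{Im}(\bar x_ix_{i+1})\ge-\mathrm{Im}\,x_i$, and $F$ vanishes at real points. Hence $\nu^*=0$.

Consider a leaf whose argument intervals all contain $0$. Let $w_i$ be the lengths of its modulus intervals, let $x_i$ be their midpoints, and put

$$\mathbf W=\mathrm{Diag}(w_1,\dots,w_n),\qquad\boldsymbol\Sigma=\tfrac14\mathbf W(\mathbf I-\mathbf Q)\mathbf W\succeq\mathbf 0.$$

This pair is feasible by Proposition 1, with $Z_i$ uniform on the endpoints of $\mathcal B_i'$. The arithmetic–geometric mean inequality gives

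$$-\epsilon\le\tfrac12\mathrm{Tr}(\mathbf Q\boldsymbol\Sigma)=-\frac1{16}\sum_iw_iw_{i+1}\le-\frac n{16}\Big(\prod_iw_i\Big)^{2/n}.$$

The modulus boxes of these leaves thus have volume at most $(16\epsilon/n)^{n/2}$, and they cover $[0,1]^n$. ∎

## IV. A Graded Branch-and-Bound Algorithm

In this section, we match Theorem 2. The idea is that cells need to be small only near the boundary of $\mathcal S_i$, as in Whitney's decomposition [10]. We assume that the instance is normalized, that all $\mathcal A_i$ are intervals, and that $0<\epsilon\le n$. Put

$$h=\tfrac13\sqrt{\epsilon/n}.$$

### A. Proposed Algorithm

**Polar Grids.** The grid of level $k\ge0$ divides the unit disc into $2^k$ rings of equal width. It divides the $j$-th ring into $8\cdot2^{\lceil\log_2j\rceil}$ equal sectors, with angles measured from $\min\mathcal A_i$. Put $w=2^{1-k}$. Since $j\le2^{\lceil\log_2j\rceil}\le2j-1$, each sector has diameter at most $w$ and area at least $\pi w^2/32$. One modulus cut, followed by at most one argument cut in each half, divides it into at most four sectors of level $k+1$.

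**Settled Cells.** A cell $\mathcal C\subseteq\mathcal S_i$ assigned to a level-$k$ sector containing it is *settled* if one of the following holds:

- (C1) $w>h$ and $\mathrm{dist}(\mathcal C,\partial\mathcal S_i)>7w\sqrt{w/h}$, where the boundary is taken in $\mathbb C$;
- (C2) $w\le h$, and for each $x\in\mathrm{conv}\,\mathcal C$ there is $\tau\in\mathbb C$ with $|\tau|=1$ such that $\mathrm{dist}(x+t\tau,\mathcal S_i)\le h^2$ for all $t\in[-3w,3w]$.

Cut $\mathcal S_i$ along the grid of level $0$, and recursively cut each unsettled cell along the next grid. Cuts that miss the interior of the current interval are skipped. This defines a binary tree $\mathcal T_i$ whose leaves are settled cells. It does not depend on $\mathbf Q$ or $\mathbf c$.

The *graded algorithm* is ECSDR-BB with the following two changes.

**Branching Rule.** Choose any $i$ whose cell is not a leaf of $\mathcal T_i$, and apply the next cut of $\mathcal T_i$.

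**Upper Bound.** Round each relaxed solution by taking $\hat x_i$ to be a point of $\mathcal S_i$ nearest to $x_i$.

### B. Worst-Case Iteration Complexity

The first lemma, proved in Appendix A, counts the settled cells.

**Lemma 1.** *Each $\mathcal T_i$ has at most $C_0/h$ leaves, where $C_0$ is an absolute constant.*

The second lemma, proved in Appendix B, shows that settled cells are small enough. Its proof combines Rietz's orthogonality argument, as used by Alon and Naor [11], with Gaussian truncation, as used by Charikar and Wirth [12].

**Lemma 2.** *If all cells of $\mathcal D$ are settled, then $F(\hat{\mathbf x})+\nu^*\le2L(\mathcal D)+\epsilon$.*

**Theorem 3.** *There is an absolute constant $C$ such that, for every normalized instance with argument intervals and every $0<\epsilon\le n$, the graded algorithm returns an $\epsilon$-optimal solution within $(Cn/\epsilon)^{n/2}$ iterations.*

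*Proof.* Let $L$ be the bound of the selected node. A leaf containing an optimal point has bound at most $\nu^*$, and it either remains or has been discarded. Hence $\min\{L,U\}\le\nu^*$, and $U=\nu^*$ if no leaf remains. In particular, the returned point is $\epsilon$-optimal.

Suppose that all cells of the selected node are settled. If $L\le\nu^*$, Lemma 2 gives $U\le F(\hat{\mathbf x})\le L+\epsilon$. Otherwise $U\le\nu^*<L$. In both cases the algorithm stops, so the branching rule applies whenever it is needed.

The final tree can be refined to the product of the trees $\mathcal T_i$. By Lemma 1, it has at most $(C_0/h)^n=(9C_0^2n/\epsilon)^{n/2}$ leaves. ∎

We add two remarks. First, Theorems 2 and 3 match up to a factor $(16C)^{n/2}$, uniformly in $n\ge3$ and $\epsilon\le n$. By rescaling, the exponent $n/2$ is attained on every fixed instance with argument intervals. Second, a finite $\mathcal A_i$ can be split into singletons first, and each resulting segment treated as above. This multiplies the bound by $|\mathcal A_i|$.

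## V. Unit-Modulus Problems and Two Signal Processing Applications

Theorem 2 uses the straight edges of the sets $\mathcal S_i$. In this section, we take $\ell_i=u_i=1$, so that there are none. The *rank* of such an instance is the least rank of $[\mathbf Q+\boldsymbol\Lambda,\ \mathbf c]$ over real diagonal matrices $\boldsymbol\Lambda$. Adding $\boldsymbol\Lambda$ to $\mathbf Q$ changes all original and relaxed values by the same constant.

### A. A Lower Bound with Cuts on Phase Differences

We allow a node to be any compact convex set $\mathcal P$ of angle vectors. Put $\theta_0=0$, and let $\tilde L(\mathcal P)$ be the minimum of the objective of (ECSDR) subject to

$$\mathbf Y=\begin{bmatrix}1&\mathbf x^\dagger\\\mathbf x&\mathbf X\end{bmatrix}\succeq\mathbf 0,\qquad Y_{ij}\in\mathrm{conv}\{e^{\mathsf i(\theta_i-\theta_j)}\mid\boldsymbol\theta\in\mathcal P\}\quad(0\le i,j\le n).\tag{6}$$

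For unit moduli, (6) implies the constraints of (ECSDR) and the phase-difference cuts of [5], [6].

Let $n\ge5$. Choose vectors $\mathbf b_1,\dots,\mathbf b_{n-1}$ of the form $(1,s,t)^{\mathsf T}\in\mathbb R^3$ with $s^2+t^2<1/4$, such that their sums over any three disjoint nonempty index sets are linearly independent. Almost every choice works, because each of the finitely many determinants is a nonzero polynomial. Put $\mathbf b_n=-\sum_{i<n}\mathbf b_i$ and $\mathbf B=[\mathbf b_1,\dots,\mathbf b_n]$. Define

$$F(\mathbf x)=q(\mathbf B\mathbf x),\qquad q(\mathbf y)=\|\mathbf y\|^2+4\,\mathrm{Im}(\bar y_2y_3),\tag{7}$$

with $\mathcal A_i=[-\omega,\omega]$ for a fixed $\omega\in(0,\pi]$. The matrix $\mathbf Q$ has rank three, and $\mathbf c=\mathbf 0$.

**Theorem 4.** *Instance (7) has $\nu^*=0$, and its minimizer is unique up to a common phase. As $\epsilon\to0$, every cover of $[-\omega,\omega]^n$ by compact convex sets $\mathcal P$ with $\tilde L(\mathcal P)\ge-\epsilon$ has $\Omega(\epsilon^{-(n/4-1)})$ members. In particular, $N(\epsilon)=\Omega(\epsilon^{-(n/4-1)})$.*

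The proof is in Appendix C. The objective grows only quartically along an $(n-4)$-dimensional subspace of angles. Because $q$ is indefinite, the relaxation loses quadratically in every direction of that subspace.

To obtain the two applications, choose $\lambda$ with $\mathbf G=\lambda\mathbf I-\mathbf Q/2\succ\mathbf 0$.

■ **Unimodular radar code design.** Maximizing $\mathbf x^\dagger\mathbf G\mathbf x=\lambda n-F(\mathbf x)$ over the arcs is the radar problem of [1], [2]. The disturbance covariance is $\mathbf G^{-1}$, the Doppler frequency is zero, and the reference code is $\mathbf 1$. Theorem 4 applies for every positive similarity tolerance.

■ **Virtual beamforming design.** Write $\mathbf G=\sum_{j=1}^n\mathbf h_j\mathbf h_j^\dagger$ and maximize $\sum_j|\mathbf h_j^\dagger\mathbf x|^2$ over $|x_i|\le1$. By convexity, the maximum is attained at unit moduli and equals $\lambda n$. The leaves whose modulus intervals all contain $1$ cover the torus, and their relaxations contain the corresponding unit-modulus relaxations. Theorem 4 with $\omega=\pi$ again gives $N(\epsilon)=\Omega(\epsilon^{-(n/4-1)})$. The angle range $[0,2\pi]$ is equivalent, since $F(-\mathbf x)=F(\mathbf x)$.

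### B. Sharpness for Bounded Rank

**Theorem 5.** *For every fixed unit-modulus instance of rank $m\geq1$ whose sets $\mathcal A_i$ are intervals of positive length, $N(\epsilon)=O(\epsilon^{-(n/4+m)})$ as $\epsilon\to0$.*

The proof, in Appendix D, gives an explicit branching rule. The rule stops refining a group of variables once changes of their phases can reproduce the effect on $F$ of any displacement of the size of their cells. Where no such group exists, all phases are nearly aligned with vectors of an $m$-dimensional subspace, and this happens on a set of small volume.

## VI. Conclusions

In this paper, we showed that the exponent $n$ in the iteration bound for (ECSDR) can be lowered to $n/2$ and no further, and that the original branching rule does not achieve $n/2$ when $n\ge3$. For unit-modulus problems of rank at most a fixed $m\ge3$, the optimal exponent is $n/4+O(1)$.

Two questions remain open. For unit-modulus problems of unrestricted rank, we only place the exponent between $n/4-1$ and $n/2$. Also, Theorem 2 is proved only for (ECSDR), so the relaxations of [5], [6] may allow a smaller exponent for general (CQP).

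## Appendix A: Proof of Lemma 1

We drop the index $i$. All implied constants are absolute. Distinct cells of one level are assigned to distinct sectors, each of area at least $\pi w^2/32$. It suffices to show that there are $O(1/h)$ unsettled cells in total.

*Levels with $w>h$.* The sector of an unsettled cell lies within $8w\sqrt{w/h}$ of $\partial\mathcal S$. This boundary is contained in two circles and two segments, so the part of that neighborhood inside the unit disc has area $O(w\sqrt{w/h})$. There are thus $O((wh)^{-1/2})$ unsettled cells. The sum over dyadic $w>h$ is $O(1/h)$.

*Levels with $w\le h$.* Suppose that (C2) fails at $x=re^{\mathsf i\theta}\in\mathrm{conv}\,\mathcal C$. Then $4w>h^2$, since $x+t\tau$ is always within $4w$ of $\mathcal C$. The cell has angular width at most $\pi/4$, so we may take $\theta\in\mathcal A$. Writing $x$ as the mean of a random point of $\mathcal C$ gives

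$$\ell-w\le r\le u,\qquad r^2\ge\ell^2-w^2.$$

The radial direction $\tau=e^{\mathsf i\theta}$ fails. Hence $|r-\varrho|\le3w$ for some $\varrho\in\{\ell,u\}$.

Assume that $x$ is farther than $6w$ from the corners $\varrho e^{\mathsf i\alpha}$, where $\alpha$ is an endpoint of $\mathcal A$. Then $r|\theta-\alpha|>3w$ for both endpoints. Take $\tau=\mathsf ie^{\mathsf i\theta}$ and $|t|\le3w$. The argument of $x+t\tau$ differs from $\theta$ by at most $3w/r$, so it stays in $\mathcal A$. Its modulus lies between $\ell-w^2/r$ and $u+5w^2/r$. Since this direction also fails, $r<5w^2/h^2$.

Every unsettled cell is therefore within $O(w)$ of one of four corners, or of a circle $|z|=\varrho\in\{\ell,u\}$ with $\varrho\le3w+5w^2/h^2$. Comparing areas, their number is $O(1+w/h^2)=O(w/h^2)$. The sum over dyadic $w\le h$ is $O(1/h)$. ∎

## Appendix B: Proof of Lemma 2

Let $(\mathbf x,\boldsymbol\Sigma)$ be the optimal relaxed solution, and put $L=L(\mathcal D)$ and $\sigma_i^2=\Sigma_{ii}$. Let $w_i$ be the value of $w$ for the cell $\mathcal C_i$. By Proposition 1, $x_i\in\mathrm{conv}\,\mathcal C_i$ and $\sigma_i\le w_i$. Let $\boldsymbol\xi$ be a circularly symmetric complex Gaussian vector with covariance $\boldsymbol\Sigma$.

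We construct odd functions $v_i$ of $\xi_i$ such that, with $e_i=v_i-\xi_i$,

$$\mathbb E\,v_i\bar\xi_i=\sigma_i^2,\qquad\mathbb E|e_i|^2\le3h^2,\qquad\mathrm{dist}(x_i+\sqrt2v_i,\mathcal S_i)\le h^2.\tag{8}$$

The first identity implies $\mathbb E|e_i|^2=\mathbb E|v_i|^2-\sigma_i^2$. If $\sigma_i=0$, take $v_i=0$.

If (C1) holds, put $t=4w_i/h>4$ and $\beta=(1+t)e^{-t}<1/2$. Let $v_i=\xi_i/(1-\beta)$ when $|\xi_i|^2\le t\sigma_i^2$, and let $v_i=0$ otherwise. Since $|\xi_i|^2/\sigma_i^2$ is a standard exponential variable, the first identity holds and

$$\mathbb E|e_i|^2=\frac{\beta\sigma_i^2}{1-\beta}\le\frac{(1+t)t^2e^{-t}}8h^2\le h^2.$$

Moreover, $\sqrt2|v_i|\le6w_i\sqrt{w_i/h}$, and $x_i$ is within $w_i$ of $\mathcal C_i$. By (C1), $x_i+\sqrt2v_i\in\mathcal S_i$.

If (C2) holds, let $\tau$ be its direction at $x_i$ and put

$$v_i=\sqrt\pi\,\sigma_i\tau\,\mathrm{sign}\,\mathrm{Re}(\bar\tau\xi_i).$$

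The first identity follows from $\mathbb E|\mathrm{Re}(\bar\tau\xi_i)|=\sigma_i/\sqrt\pi$. Also, $\mathbb E|e_i|^2=(\pi-1)\sigma_i^2\le3h^2$ and $\sqrt2|v_i|\le3w_i$. This proves (8).

Each $\xi_j$ is a multiple of $\xi_i$ plus a centered variable independent of $\xi_i$. Hence $\mathbb E\,e_i\bar\xi_j=0$ for all $i,j$, and $\mathbb E\,\mathbf v\mathbf v^\dagger=\boldsymbol\Sigma+\mathbb E\,\mathbf e\mathbf e^\dagger$. Since $\mathbb E\,\mathbf v=\mathbf 0$,

$$\mathbb EF(\mathbf x+\sqrt2\mathbf v)=F(\mathbf x)+\mathrm{Tr}(\mathbf Q\boldsymbol\Sigma)+\mathbb E\,\mathbf e^\dagger\mathbf Q\mathbf e\le2L-F(\mathbf x)+3nh^2.\tag{9}$$

On the polydisc of radius $2$, the function $F$ is $3\sqrt n$-Lipschitz. Both $\mathbf x$ and $\mathbf x+\sqrt2\mathbf v$ are within $\sqrt nh^2$ of the feasible set. Thus the left side of (9) is at least $\nu^*-3nh^2$, and $F(\hat{\mathbf x})\le F(\mathbf x)+3nh^2$. The lemma follows because $9nh^2=\epsilon$. ∎

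## Appendix C: Proof of Theorem 4

Implied constants depend only on the instance.

*Optimal value.* For $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^3$,

$$q(\boldsymbol\alpha+\mathsf i\boldsymbol\beta)=\alpha_1^2-3(\alpha_2^2+\alpha_3^2)+\beta_1^2+(\beta_2-2\alpha_3)^2+(\beta_3+2\alpha_2)^2.$$

Let $\mathbf x$ have unit moduli, and rotate it so that $x_n=1$. Then

$$\boldsymbol\alpha=\mathrm{Re}(\mathbf B\mathbf x)=-\sum_{i<n}(1-\mathrm{Re}\,x_i)\mathbf b_i$$

satisfies $\alpha_2^2+\alpha_3^2\le\alpha_1^2/4$. Hence $F(\mathbf x)\ge\alpha_1^2/4$, which is positive unless $\mathbf x=\mathbf 1$. Also $F(\mathbf 1)=0$.

*A negative direction.* Let $\mathcal N=\{\boldsymbol\theta\in\mathbb R^n\mid\mathbf B\boldsymbol\theta=\mathbf 0,\ \theta_n=0\}$, a space of dimension $n-4$. Let $\mathbf a\in\mathcal N$ be a unit vector. If $a_1,\dots,a_{n-1}$ took at most three values, we could partition their indices into three nonempty sets on which $\mathbf a$ is constant. The independence assumption would then give $\mathbf a=\mathbf 0$. So $\mathbf a$ takes at least three distinct nonzero values.

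Let $\psi$ range over complex polynomials of degree at most $n$ with $\psi(0)=0$, applied entrywise. By interpolation, the vectors $\psi(\mathbf a)$ include the indicators of the nonzero level sets of $\mathbf a$. Hence the linear map $\psi\mapsto\mathbf B\psi(\mathbf a)$ is onto $\mathbb C^3$. Its pseudoinverse is continuous in $\mathbf a$, and so is bounded on the unit sphere of $\mathcal N$.

Put $\boldsymbol\zeta=(0,1,-\mathsf i)^{\mathsf T}$, so that $q(\boldsymbol\zeta)=-2$. By the above, there is $\gamma>0$ such that every unit vector $\mathbf a\in\mathcal N$ admits $\psi$ with

$$\mathbf B\psi(\mathbf a)=\gamma\boldsymbol\zeta,\qquad|\psi'|\le\tfrac12\ \text{ on }[-1,1].\tag{10}$$

*A feasible point of (6).* Let $\mathcal E$ be the ball in $\mathcal N$ with center $\mathbf 0$ and radius $\rho=\epsilon^{1/4}\le\min\{1,\omega\}$. Suppose that a member $\mathcal P$ of the cover contains two points $\boldsymbol\theta\pm\delta\mathbf a$ of $\mathcal E$, where $\|\mathbf a\|=1$ and $0<\delta\le\rho$. Put $a_0=0$, $z_i=\delta\psi(a_i)$, and

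$$Y_{ij}=e^{\mathsf i(\theta_i-\theta_j)}H_{ij},\qquad H_{ij}=\frac{1+z_i\bar z_j}{\sqrt{(1+|z_i|^2)(1+|z_j|^2)}}.$$

The matrix $\mathbf H$ is the Gram matrix of the normalizations of the vectors $(1,z_i)$, so $\mathbf Y\succeq\mathbf 0$ and $|H_{ij}|\le1$. Normalization does not increase distances between vectors of norm at least one. With $t=\delta|a_i-a_j|\le2$, (10) therefore gives

$$\mathrm{Re}\,H_{ij}\ge1-\tfrac12|z_i-z_j|^2\ge1-t^2/8\ge\cos t.$$

Thus $H_{ij}\in\mathrm{conv}\{e^{\mathsf is}\mid|s|\le t\}$. Since $\mathcal P$ contains the segment joining the two points, $\mathbf Y$ satisfies (6).

*Counting.* This point has $x_i=e^{\mathsf i\theta_i}/\sqrt{1+|z_i|^2}$ and $\mathbf X=\mathbf x\mathbf x^\dagger+\mathbf y\mathbf y^\dagger$, where $y_i=z_ix_i$. We have $\mathbf x=\mathbf 1+\mathsf i\boldsymbol\theta+O(\rho^2)$ and $\mathbf B\mathbf 1=\mathbf B\boldsymbol\theta=\mathbf 0$. Hence $\mathbf B\mathbf x=O(\rho^2)$ and $\mathbf B\mathbf y=\gamma\delta\boldsymbol\zeta+O(\rho\delta)$. Therefore

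$$-\epsilon\le q(\mathbf B\mathbf x)+q(\mathbf B\mathbf y)\le O(\rho^4)-2\gamma^2\delta^2+O(\rho\delta^2).$$

For small $\epsilon$, this forces $\delta=O(\sqrt\epsilon)$. Every $\mathcal P\cap\mathcal E$ thus has diameter $O(\sqrt\epsilon)$. Comparing volumes in $\mathcal N$, the cover has $\Omega((\rho/\sqrt\epsilon)^{n-4})=\Omega(\epsilon^{-(n-4)/4})$ members. ∎

## Appendix D: Proof of Theorem 5

After a diagonal shift, the column space $V$ of $[\mathbf Q,\mathbf c]$ has complex dimension $m$. Let $\boldsymbol\Pi$ be the orthogonal projection onto $V$, so that $F(\mathbf x)=F(\boldsymbol\Pi\mathbf x)$ on $\mathbb C^n$. In this appendix, $h>0$ is a small parameter, $\Gamma=2n^2$, and implied constants depend only on the instance.

We build a tree with $O(h^{-n/2-2m})$ leaves, all with bounds at least $\nu^*-O(h^2)$. The theorem follows by taking $h$ to be a small multiple of $\sqrt\epsilon$.

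*The tree.* At a node, let $w_i$ and $\mu_i$ be the length and midpoint of the $i$-th argument interval, and put $\phi_i=\sqrt{w_i}\le\sqrt{2\pi}$. Let $d_i(\theta)$ be the distance from $\theta$ to the nearest endpoint of the root interval $\mathcal A_i$.

Call $i$ *fine* if $w_i\le h^2$, or if $w_i\le h$ and $d_i(\mu_i)\ge\Gamma w_i$. Call a nonempty index set $I$ *flexible* if $d_i(\mu_i)\ge2\phi_i$ for all $i\in I$ and

$$\max_{i\in I}\phi_i|\mathrm{Im}(e^{-\mathsf i\mu_i}g_i)|\ge\Gamma\max_{i\in I}w_i|g_i|\qquad\text{for all }\mathbf g\in V.\tag{11}$$

As long as some index is neither fine nor in a flexible set, bisect its interval. For small $h$, an unsplit interval always qualifies, because $w_i/2<2\phi_i$. So every interval is split at least once on the way to each leaf.

*Bounds at the leaves.* Fix a leaf with bound $L$ and optimal solution $(\mathbf x,\boldsymbol\Sigma)$. The union $I$ of its flexible sets is flexible or empty, and all other indices are fine. Proposition 1 gives $|x_i-e^{\mathsf i\mu_i}|\le w_i/2$ and $\Sigma_{ii}\le w_i^2/4$.

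Let $\boldsymbol\xi$ be $\boldsymbol\Sigma^{1/2}$ times a vector of independent uniform points of the unit circle. Then

$$\mathbb E\,\boldsymbol\xi=\mathbf 0,\qquad\mathbb E\,\boldsymbol\xi\boldsymbol\xi^\dagger=\boldsymbol\Sigma,\qquad\mathbb E\,\boldsymbol\xi\boldsymbol\xi^{\mathsf T}=\mathbf 0,\qquad|\xi_i|\le\sqrt nw_i/2.$$

Put $\tau_i=\mathsf ie^{\mathsf i\mu_i}$. Let $e_i=0$ for $i\in I$ and $e_i=\tau_i^2\bar\xi_i$ otherwise, and set $\mathbf y=\mathbf x+\boldsymbol\xi+\mathbf e$. Since $\mathbb E\,\mathbf e\boldsymbol\xi^\dagger=\mathbf 0$,

$$\mathbb EF(\mathbf y)=L+\tfrac12\mathbb E\,\mathbf e^\dagger\mathbf Q\mathbf e\le L+O(h^2).\tag{12}$$

For $i\notin I$, we have $\xi_i+e_i=2\tau_i\mathrm{Re}(\bar\tau_i\xi_i)$. Hence $e^{-\mathsf i\mu_i}y_i=1+\mathsf ib+O(w_i^2)$ for a real $b$ with $|b|\le\Gamma w_i$. As $i$ is fine, $y_i$ is within $O(h^2)$ of a feasible value, namely $e^{\mathsf i\mu_i}$ or $e^{\mathsf i(\mu_i+b)}$.

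For $i\in I$, we have $|y_i-e^{\mathsf i\mu_i}|\le nw_i$. Extend vectors indexed by $I$ by zeros, and let $T=\prod_{i\in I}[-\phi_i,\phi_i]$. By (11), the convex set $\{\boldsymbol\Pi(\tau_it_i)_{i\in I}\mid\mathbf t\in T\}$ has support function

$$\sum_{i\in I}\phi_i|\mathrm{Im}(e^{-\mathsf i\mu_i}g_i)|\ge2n\sum_{i\in I}w_i|g_i|,\qquad\mathbf g\in V.$$

It therefore contains $\boldsymbol\Pi\mathbf z$ for every $\mathbf z\in\mathbb C^I$ with $|z_i|\le2nw_i$. For $\mathbf t\in T$, the numbers

$$z_i(\mathbf t)=y_i-e^{\mathsf i(\mu_i+t_i)}+\tau_it_i$$

satisfy $|z_i(\mathbf t)|\le nw_i+t_i^2/2\le2nw_i$. So the correspondence

$$\mathbf t\mapsto\{\mathbf t'\in T\mid\boldsymbol\Pi(\tau_it_i')_{i\in I}=\boldsymbol\Pi\mathbf z(\mathbf t)\}$$

has nonempty convex values and a closed graph on the compact convex set $T$. By Kakutani's theorem [13], it has a fixed point $\mathbf t$. Replacing each $y_i$, $i\in I$, by the feasible value $e^{\mathsf i(\mu_i+t_i)}$ then leaves $\boldsymbol\Pi\mathbf y$ unchanged.

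Thus $F(\mathbf y)\ge\nu^*-O(h^2)$ for every outcome, and (12) gives $L\ge\nu^*-O(h^2)$.

*Location of the leaves.* Fix the vector of lengths $(w_i)$ of a leaf, and let $J=\{i\mid w_i>h/2\}$. For $i\notin J$, the parent interval had length at most $h$ and was not fine. Hence $w_i>h^2/2$, and the interval lies within $O(w_i)$ of an endpoint of $\mathcal A_i$. There are $O(1)$ such intervals of each length, and $O(\log(1/h))$ possible lengths.

Let $\emptyset\ne I\subseteq J$, and let $\boldsymbol\theta$ be any point of the leaf. Consider the last ancestor at which an index of $I$ was split. The set $I$ was not flexible there. For $j\in I$, the length there was $w_j$ or $2w_j$, and the midpoint was within $w_j$ of $\theta_j$.

If the endpoint condition failed, then $d_i(\theta_i)\le6\phi_i$ for some $i\in I$. Otherwise (11) failed for some $\mathbf g\in V$, which we scale so that $\max_{j\in I}w_j|g_j|=1$. Then

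$$\phi_j|\mathrm{Im}(e^{-\mathsf i\theta_j}g_j)|\le2\Gamma+3\qquad(j\in I).\tag{13}$$

The entries of $\mathbf g$ on $I$ have modulus at most $2/h$. Replacing $\mathbf g$ by the shortest vector of $V$ with those entries, we may assume that $\|\mathbf g\|\le R$, for a fixed $R$ with $1\le R=O(1/h)$.

Let $\mathcal K_I(\boldsymbol\theta)$ be the convex set of $\mathbf g\in V$ that satisfy $\|\mathbf g\|\le R$ and (13). It contains the unit ball of $V$. We have shown that some $i\in I$ satisfies

$$d_i(\theta_i)\le6\phi_i\qquad\text{or}\qquad\max_{\mathbf g\in\mathcal K_I(\boldsymbol\theta)}|g_i|\ge1/w_i.\tag{14}$$

Let $\mathcal Z_I$ be the set of $\boldsymbol\theta\in\prod_{i\in I}\mathcal A_i$ at which every nonempty subset of $I$ has this property. The projection of the leaf onto the coordinates $J$ lies in $\mathcal Z_J$.

*Volume of $\mathcal Z_J$.* Define

$$M_I=\int_{\mathcal Z_I}\mathrm{vol}\,\mathcal K_I(\boldsymbol\theta)\,d\boldsymbol\theta,$$

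where $M_\emptyset=O(R^{2m})$ is the volume of the ball of radius $R$ in $V$. We claim that

$$M_I=O\Big(\sum_{i\in I}\phi_iM_{I\setminus\{i\}}\Big).\tag{15}$$

Divide $\mathcal Z_I$ according to the index $i$ and the alternative in (14). Deleting $\theta_i$ maps $\mathcal Z_I$ into $\mathcal Z_{I\setminus\{i\}}$, and $\mathcal K_I\subseteq\mathcal K_{I\setminus\{i\}}$. In the first alternative, $\theta_i$ lies in a set of measure $O(\phi_i)$, so this part contributes $O(\phi_iM_{I\setminus\{i\}})$.

In the second alternative, let $\mathbf g^*$ attain the maximum. The set $\frac34\mathbf g^*+\frac14\mathcal K_I$ lies in $\mathcal K_I$, and its elements satisfy $|g_i|\ge1/(2w_i)$. Hence

$$\mathrm{vol}\,\mathcal K_I\le4^{2m}\,\mathrm{vol}\{\mathbf g\in\mathcal K_I\mid|g_i|\ge1/(2w_i)\}.$$

For a fixed $\mathbf g$ with $|g_i|\ge1/(2w_i)$, condition (13) gives $|\sin(\theta_i-\arg g_i)|=O(\phi_i)$. This confines $\theta_i$ to a set of measure $O(\phi_i)$. Integrating over $\theta_i$ first, this part also contributes $O(\phi_iM_{I\setminus\{i\}})$. This proves (15).

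By induction, $M_J=O(h^{-2m}\prod_{i\in J}\phi_i)$. Since $\mathcal K_J$ contains the unit ball, the same bound holds for $\mathrm{vol}\,\mathcal Z_J$.

*Number of leaves.* For the given lengths, distinct projections onto $J$ have disjoint interiors and volume $\prod_{i\in J}w_i$. Each comes from $O(1)$ leaves. The number of leaves with these lengths is therefore $O(h^{-2m}\prod_{i\in J}w_i^{-1/2})$. Summing over all lengths $w_i=|\mathcal A_i|2^{-k_i}$ gives

$$O\Big(h^{-2m}\big(h^{-1/2}+\log(1/h)\big)^n\Big)=O(h^{-n/2-2m}).\qquad∎$$
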